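\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dx}{\,\mathrm dx}

\title{A Short Proof of the Lipschitz E-Value Threshold\\
with Applications to Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An e-value whose null density is $L$-Lipschitz, with $L\ge4/9$, can be tested
at level $\alpha$ against the threshold
$\alpha^{-1}\bigl(1-\sqrt2(1-\alpha)^{3/2}/(3\sqrt L)\bigr)$ in place of
$1/\alpha$. We give a short, self-contained proof of this theorem of
\citet{shen2026}, for the same class and the same range of parameters. It is
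the usual proof of Markov's inequality, applied to $E-a$ for a suitable
constant $a$. On $[0,2a]$ the negative and positive values of $E-a$ cancel, up
to an error that the Lipschitz condition bounds pointwise. We also verify the
small-$\alpha$ sharpness of the threshold with an explicit error bound, and
obtain from the same computation a larger boosted e-value for multiple testing.
\end{abstract}

\section{Introduction}

A nonnegative statistic $E$ with null mean at most one is called an e-value
\citep{vovk2021}. E-values serve as inputs to multiple testing under arbitrary
dependence \citep{wang2022} and to sequential tests \citep{ramdas2023}. By
Markov's inequality, rejecting when $E\ge1/\alpha$ gives a test of level
$\alpha$, and information about the null density can justify a lower threshold
\citep{blier2024}. The main theorem of \citet[Theorem~3.3]{shen2026} states that
\begin{equation}\label{eq:T}
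  T_\alpha^{(L)}\triangleq\frac1\alpha
  \left(1-\frac{\sqrt2\,(1-\alpha)^{3/2}}{3\sqrt L}\right)
\end{equation}
is a valid threshold when the null density is $L$-Lipschitz and $L\ge4/9$.
Their proof has two stages. It minimizes the first moment among nonnegative
Lipschitz functions of given mass, and then inverts the resulting nonlinear
inequality for the tail probability. This leads to the question:
\begin{center}
\fbox{\emph{Can the Lipschitz threshold be proved as directly as Markov's
inequality?}}
\end{center}
We show that it can, and that neither stage is needed. The function $x-a$ has
integral zero on $[0,2a]$. When it is integrated there against a density $f$,
we may therefore replace $f(x)$ by $f(x)-f(a)$, which is exactly the quantity
that the Lipschitz condition controls. Our contributions are as follows:
\begin{itemize}
\item We prove a shifted Markov inequality in one display
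(Lemma~\ref{lem:shift}), and obtain the threshold \eqref{eq:T} by substituting
one value of the shift (Theorem~\ref{thm:main}).
\item We give a brief verification of the sharpness example of
\citet{shen2026}, recording that \eqref{eq:T} is within $\sqrt{\alpha/L}$ of
the minimax threshold for all $\alpha<1/10$ (Theorem~\ref{thm:sharp}).
\item We read off from the proof a boosted e-value that dominates theirs
(Section~\ref{sec:app}).
\end{itemize}

\subsection{Related work}

Several refinements of Markov's inequality use the shape of a density.
\citet{huber2018} halves the bound by smoothing, with consequences for
decreasing densities. \citet{blier2024} compute or bound e-value thresholds for
decreasing, unimodal, log-concave and other classes.

The devices we use are classical. Shifting a variable and then optimizing the
shift is the standard route to Cantelli's inequality. Subtracting an almost
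sure lower bound improves the inequalities of Markov and Ville; see, for
example, \citet[Section~2.1]{pena2026}. Our shift is not a lower bound for $E$,
so it incurs an error term. The estimate of that term is an elementary case of
Chebyshev's covariance bound for functions with bounded derivatives
\citep[see][Theorem~1]{mortici2005}, or equivalently of the trapezoidal error
bound for the distribution function. Subtracting a constant inside a covariance
is known as Sonin's identity \citep[see][]{dragomir2014}. We mention these
results for credit only; the proof below invokes none of them.

The closest work is \citet{shen2026}, whose proof is the only earlier one we
know. The threshold, the constant $4/9$, the two-triangle sharpness example and
the use of Lipschitz information for boosting and sequential updates are all
due to them. What we add is the shorter argument and the transformed e-value
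that comes out of it. Their separate result on nondecreasing densities already
has a very short proof and is not treated here.

\section{Problem Setup}

All probabilities and expectations involving a single e-value are taken under
its null distribution.

\begin{definition}[Lipschitz class]
For $L>0$, we write $E\in\mathcal E_L$ if $E\ge0$, $\mathbb E[E]\le1$, and $E$
has a density $f$ on $[0,\infty)$ with $|f(x)-f(y)|\le L|x-y|$ for all
$x,y\ge0$.
\end{definition}

A threshold $t\ge0$ is \emph{valid} at level $\alpha\in(0,1)$ if
$\mathbb P(E\ge t)\le\alpha$ for every $E\in\mathcal E_L$. The \emph{minimax
threshold} $T_\alpha(\mathcal E_L)$ is the infimum of the valid thresholds.

In Section~\ref{sec:app} there are $K$ hypotheses, of which $K_0$ are true. The
\emph{step-up rule} with thresholds $t_1\ge\dots\ge t_K$ finds the largest $k$
for which the $k$th largest statistic is at least $t_k$, and rejects the
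hypotheses with the $k$ largest statistics. If there is no such $k$, it rejects
nothing. The choice $t_k=K/(k\alpha)$ is \emph{e-BH}. When the true-null
statistics are e-values, its false discovery rate (FDR) is at most
$\alpha K_0/K$ under any dependence \citep{wang2022}.

\section{Rejection Thresholds from a Shifted Markov Inequality}

\subsection{Validity under Lipschitz Densities}

The following lemma and the substitution after it form the complete proof of
the main theorem.

\begin{lemma}[Shifted Markov inequality]\label{lem:shift}
If $E\in\mathcal E_L$ and $0<2a\le t$, then
\[
  (t-a)\,\mathbb P(E\ge t)\le1-a+\tfrac23La^3 .
\]
\end{lemma}

\begin{proof}
Since $\int_0^{2a}(x-a)\dx=0$,
\begin{equation}\label{eq:key}
  1-a\ \ge\ \mathbb E[E-a]
  =\int_0^{2a}(x-a)\bigl(f(x)-f(a)\bigr)\dx+\int_{2a}^\infty(x-a)f(x)\dx .
\end{equation}
The first integral is at least $-L\int_0^{2a}(x-a)^2\dx=-\frac23La^3$. The
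second has a nonnegative integrand, and its part over $[t,\infty)$ is at least
$(t-a)\,\mathbb P(E\ge t)$.
\end{proof}

\begin{theorem}[Lipschitz threshold; \citealp{shen2026}]\label{thm:main}
For all $\alpha\in(0,1)$ and $L\ge4/9$, we have $0<T_\alpha^{(L)}<1/\alpha$ and
\[
  \sup_{E\in\mathcal E_L}\mathbb P\bigl(E\ge T_\alpha^{(L)}\bigr)\le\alpha .
\]
\end{theorem}

\begin{proof}
Put $T=T_\alpha^{(L)}$ and $a=\sqrt{(1-\alpha)/(2L)}$, so that \eqref{eq:T}
reads $\alpha T=1-\frac23a(1-\alpha)<1$. The condition $2a\le T$ is then
equivalent to $\frac23a(1+2\alpha)\le1$. It holds by the AM--GM inequality for
three factors with sum $6$:
\[
  \bigl(\tfrac23a(1+2\alpha)\bigr)^2
  =\frac{(4-4\alpha)(1+2\alpha)(1+2\alpha)}{18L}\le\frac{8}{18L}\le1 .
\]
So $T\ge2a>0$, and Lemma~\ref{lem:shift} gives, for every $E\in\mathcal E_L$,
\begin{equation}\label{eq:sub}
  (T-a)\,\mathbb P(E\ge T)\le1-a+\tfrac23La^3
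  =1-a+\tfrac13a(1-\alpha)=\alpha\,(T-a).
\end{equation}
Dividing by $T-a>0$ finishes the proof.
\end{proof}

The shift need not be guessed. By the lemma, a threshold $t\ge2a$ is valid as
soon as $\alpha t\ge1-(1-\alpha)a+\frac23La^3$. The right side is smallest when
$2La^2=1-\alpha$, and its minimum is $\alpha T_\alpha^{(L)}$.

\medskip\noindent\textbf{Comparison with the original proof.}
\citet[Appendix~A.2]{shen2026} first move the mass below the threshold onto a
shorter interval. They subtract an extremal triangle from the modified density,
show that the difference is monotone, and apply Chebyshev's integral
inequality. This gives $1\ge tp+\sqrt2(1-p)^{3/2}/(3\sqrt L)$ for
$p=\mathbb P(E\ge t)$. They then differentiate $u\mapsto T_u^{(L)}$, show that
the derivative is negative, and conclude by contradiction. In \eqref{eq:key}
the density is neither modified nor compared with an extremizer, and the bound
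is linear in $p$, so the inversion is a division. Their integral inequality is
not used; Appendix~\ref{app:moment} shows that it, too, follows by shifting.

The one step common to both proofs is the check that $2a\le T$. Some such use
of the size of $L$ is unavoidable. For $L=2/9$, the density $\frac29(3-x)_+$
has mean one and puts mass $1/4$ above $3/2$, whereas
$T_\alpha^{(L)}\to3/2$ as $\alpha\downarrow0$.

\subsection{Sharpness at Small Levels}

The threshold leaves little room for improvement when $\alpha$ is small.

\begin{theorem}[Explicit small-$\alpha$ sharpness]\label{thm:sharp}
Let $L\ge4/9$ and $0<\alpha<1/10$. For each
$t<T_\alpha^{(L)}-\sqrt{\alpha/L}$, some $E\in\mathcal E_L$ has
$\mathbb P(E\ge t)>\alpha$. Hence
\[
  0\le T_\alpha^{(L)}-T_\alpha(\mathcal E_L)\le\sqrt{\alpha/L}.
\]
\end{theorem}

Taking $t=T_\alpha^{(L)}-\varepsilon$ and
$\alpha<\min\{1/10,L\varepsilon^2\}$ recovers Theorem~3.4 of \citet{shen2026}.
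The example is theirs, and the rate is implicit in their argument. It consists
of one triangle at the origin and a small one centered near the threshold.
Appendix~\ref{app:sharp} contains the verification.

\section{Applications of the Shifted Inequality}\label{sec:app}

Fix $\alpha\in(0,1)$ and $L\ge4/9$, and keep $T$ and $a$ as in the proof of
Theorem~\ref{thm:main}. That proof bounds the whole last integral in
\eqref{eq:key} by $1-a+\frac23La^3=\alpha(T-a)$. In other words,
\begin{equation}\label{eq:phi}
  \mathbb E[\phi(E)]\le1\quad\text{for all }E\in\mathcal E_L,
  \qquad\text{where}\quad
  \phi(x)\triangleq\frac{(x-a)\,\mathbf 1\{x\ge2a\}}{\alpha\,(T-a)} .
\end{equation}
Theorem~\ref{thm:main} is thus the ordinary Markov inequality for the e-value
$\phi(E)$, and this e-value can be passed to other procedures.

\subsection{Multiple Testing}

\begin{proposition}[Shifted boosting under arbitrary dependence]
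If every true-null $E_i$ lies in $\mathcal E_L$, then the step-up rule applied
to $E_1,\dots,E_K$ with thresholds $t_k=a+(T-a)K/k$ has
$\mathrm{FDR}\le\alpha K_0/K$ under any dependence.
\end{proposition}

\begin{proof}
The map $\phi$ is nondecreasing. As $t_k\ge T\ge2a$, we have $x\ge t_k$ if and
only if $\phi(x)\ge K/(k\alpha)$. The rule is therefore e-BH applied to
$\phi(E_1),\dots,\phi(E_K)$, whose true-null members are e-values by
\eqref{eq:phi}.
\end{proof}

Theorem~4.2 of \citet{shen2026} uses the thresholds $TK/k$, which exceed $t_k$
by $a(K/k-1)$. Their theorem also follows from \eqref{eq:phi}. Indeed,
$x/T\le(x-a)/(T-a)$ for $x\ge T$, so their boosted statistic
$E\,\mathbf 1\{E\ge T\}/(\alpha T)$ is at most $\phi(E)$ and is an e-value.

\subsection{Sequential Inference}

Let $(E_n)$ be an adapted sequence whose conditional null laws, given the past,
are those of members of $\mathcal E_L$. For predictable $\lambda_n\in[0,1]$,
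applying \eqref{eq:phi} conditionally shows that
$M_n=\prod_{j\le n}\bigl(1-\lambda_j+\lambda_j\phi(E_j)\bigr)$ is a nonnegative
supermartingale with $M_0=1$. Ville's inequality \citep{ville1939} then gives
$\mathbb P(\sup_nM_n\ge1/\alpha)\le\alpha$. This update differs from the one in
Theorem~4.4 of \citet{shen2026} and does not require their condition $f(0)=0$.
We make no claim about the relative power of the two.

\section{Discussion}

The Lipschitz threshold is Markov's bound after a shift by $a$, with a
correction $\frac23La^3$ for the imperfect cancellation on $[0,2a]$. The proof
also shows how little regularity is used. Theorem~\ref{thm:main} and
\eqref{eq:phi} hold for any e-value whose law has a density on $[0,2a]$
satisfying $|f(x)-f(a)|\le L|x-a|$ there. Beyond $2a$ the law may be arbitrary,
atoms included, since the last integral in \eqref{eq:key} can be taken against
the law itself.

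A data-driven version of the threshold would therefore need to certify
smoothness only on the bounded interval $[0,\sqrt{2/L}]$. How best to do so
remains a question for further work.

\begin{thebibliography}{99}

\bibitem[Blier-Wong and Wang(2024)]{blier2024}
Blier-Wong, C. and Wang, R. (2024). Improved thresholds for e-values.
arXiv:2408.11307.

\bibitem[de la Pe\~na et~al.(2026)]{pena2026}
de la Pe\~na, V.~H., Klass, M.~J., de la Pe\~na, V.~K., Ly, A., Neishloss, L.,
and Lin, F. (2026). The exact Ville identity with applications to e-values.
arXiv:2607.04620.

\bibitem[Dragomir(2014)]{dragomir2014}
Dragomir, S.~S. (2014). Bounds for convex functions of \v{C}eby\v{s}ev
functional via Sonin's identity with applications.
\emph{Communications in Mathematics}, 22(2):107--132.

\bibitem[Huber(2018)]{huber2018}
Huber, M. (2018). Halving the bounds for the Markov, Chebyshev, and Chernoff
inequalities using smoothing. arXiv:1803.06361.

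\bibitem[Mortici(2005)]{mortici2005}
Mortici, C. (2005). A new simple proof for an inequality of Cebyshev type.
\emph{An. \c{S}t. Univ. Ovidius Constan\c{t}a}, 13(2):39--44.

\bibitem[Ramdas et~al.(2023)]{ramdas2023}
Ramdas, A., Gr\"unwald, P., Vovk, V., and Shafer, G. (2023). Game-theoretic
statistics and safe anytime-valid inference.
\emph{Statistical Science}, 38(4):576--601.

\bibitem[Shen et~al.(2026)]{shen2026}
Shen, J., Liu, H., Zeng, Q., Poon, M., Yang, W., Zhang, Q., and Zhuang, W.
(2026). Improved e-value thresholds with applications to multiple and
sequential testing. arXiv:2610.11186.

\bibitem[Ville(1939)]{ville1939}
Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, Paris.

\bibitem[Vovk and Wang(2021)]{vovk2021}
Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and
applications. \emph{The Annals of Statistics}, 49(3):1736--1754.

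\bibitem[Wang and Ramdas(2022)]{wang2022}
Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values.
\emph{Journal of the Royal Statistical Society, Series B}, 84(3):822--852.

\end{thebibliography}

\appendix
\section{Proofs}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
By continuity, choose $u\in(\alpha,1/10)$ with $t<T_u^{(L)}-\sqrt{u/L}$. Put
$c=T_u^{(L)}$, $w=\sqrt{u/L}$ and $r=\sqrt{2(1-u)/L}$, and let
\[
  f(x)=L\,(r-x)_++L\,\bigl(w-|x-c|\bigr)_+,\qquad x\ge0 .
\]
Since $L\ge4/9$ and $u<1/10$,
\[
  r+w\le\tfrac32\bigl(\sqrt2+\sqrt{1/10}\bigr)<2.6
  <10\bigl(1-1/\sqrt2\bigr)\le c .
\]
The two triangles therefore have disjoint supports, and $f$ is $L$-Lipschitz.
Their areas are $1-u$ and $u$, and their centers of mass are $r/3$ and $c$. So
$f$ is a density with mean $(1-u)r/3+uc$, which equals $1$ by \eqref{eq:T}. A
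variable $E$ with this density lies in $\mathcal E_L$, and
$\mathbb P(E\ge t)\ge u>\alpha$ because $t<c-w$. This proves
$T_\alpha(\mathcal E_L)\ge T_\alpha^{(L)}-\sqrt{\alpha/L}$, while
$T_\alpha(\mathcal E_L)\le T_\alpha^{(L)}$ is Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Original Integral Inequality as a By-product}\label{app:moment}

\begin{proposition}[\citealp{shen2026}, Lemma~3.2]
Suppose $g\ge0$ is $L$-Lipschitz on $[0,t]$, where $L,t>0$, and has integral
$m\le Lt^2/2$. Then $\int_0^txg(x)\dx\ge\sqrt2\,m^{3/2}/(3\sqrt L)$, with
equality if and only if $g(x)=(\sqrt{2Lm}-Lx)_+$.
\end{proposition}

\begin{proof}
If $m=0$, then $g\equiv0$ and the claim is clear. Otherwise let
$a=\sqrt{m/(2L)}\le t/2$. The claimed lower bound is $\frac23am$, and
$\frac13am=L\int_0^{2a}(x-a)^2\dx$. Hence
\[
  \int_0^txg(x)\dx-\tfrac23am
  =\int_0^{2a}(x-a)\bigl[g(x)-g(a)+L(x-a)\bigr]\dx+\int_{2a}^t(x-a)g(x)\dx .
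\]
Both integrands are continuous and nonnegative, which proves the inequality.
Both integrals vanish exactly when $g(x)=g(a)-L(x-a)$ on $[0,2a]$ and $g=0$ on
$(2a,t]$. In that case $m=2a\,g(a)$, so $g(a)=La$ and
$g(x)=L(2a-x)_+=(\sqrt{2Lm}-Lx)_+$. Conversely, this function makes both
integrals vanish.
\end{proof}

\end{document}
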